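# Recovering Dynamic Networks from Marginals When Interaction Patterns Recur

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic networks are often released only as one time-aggregated adjacency matrix, together with the row and column sums at each time step. The standard reconstruction, iterative proportional fitting (IPF), imposes the same interaction pattern on every step, and it may seem that such data allow nothing better. We show that they do. If node activities fluctuate randomly, then any interaction pattern that occurs twice can be recovered in operator norm, whatever the patterns at the other steps. No rank, smoothness, connectivity or parametric assumption is needed. In particular, a periodic network of sufficiently large degree can be recovered at every step from two periods of data. The estimator is an explicit matrix formula, and its error is minimax optimal up to logarithmic factors. We also show that IPF can miss the time-varying interactions entirely, and that, for noiseless data, neither recurrence nor random fluctuation can be dropped.

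## 1. Introduction

Mobility data often record how many people leave each origin and reach each destination in each time step, while origin–destination counts are reported only as totals over a longer window. Applications such as epidemic modeling need the network at each step, and obtain it by rescaling the aggregated matrix with IPF (Chang et al., 2021). Chang et al. (2024) formalized this *dynamic network inference problem*. They showed that IPF is maximum likelihood estimation in a Poisson model where the activity of each node changes over time but the interactions between nodes do not.

That restriction excludes much of what makes a network dynamic. Two neighborhoods may use the same shops in the morning and different shops in the evening without any change in their totals. Chang et al. (2024) found that a goodness-of-fit test rejects their model on bikeshare data. They set aside a model with interaction terms because the marginals are not sufficient statistics for it, and they asked whether temporal structure such as periodicity affects what can be inferred, and whether IPF can be outperformed. Behind these questions is a more basic one: do the data determine time-varying interactions at all? The marginals do not say who meets whom, and the aggregated matrix does not say when.

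We show that the two together can say both. A random fluctuation in a node's activity marks that step's contribution to the aggregated matrix, and the marginals let us read the mark. Our main result is that one recurrence of a pattern suffices to extract it from an arbitrary background (Theorem 3.1). For a periodic network with $n$ nodes and $T$ steps, in which each node makes about $d$ trips per step spread over at least $k$ neighbors, the relative error at every step is

$$O\left(\sqrt{\frac{T\log n}{d}}+T\sqrt{\frac{\log n}{k}}\right).$$

Both terms are necessary up to logarithms (Theorem 4.1). IPF is inconsistent in the same model (Proposition 4.2), and without recurrence even noiseless data can be insufficient (Proposition 4.3). Section 5 describes the estimator, `UNMIX`. All proofs are in the appendix.

## 2. Related Work

**Network inference from aggregates.** Estimation of a table from its margins is usually treated as underdetermined, with the ambiguity resolved by a seed matrix, a prior or covariates (Deming & Stephan, 1940; Chou & Carvalho, 2026). The closest work to ours is Chang et al. (2024), whose observation scheme we adopt. Their error bounds concern row and column scaling factors when the interaction pattern is known.

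Other guarantees restrict the network or require many replicates. Bagrow & Lehmann (2021) recover edge activity from node activity and a static graph. The guarantee for their sparse estimator needs each component of the active graph to be a tree or to have a single odd cycle. Almutairi et al. (2019) recover a tensor from aggregated views when the whole tensor has low rank. Network tomography learns rates from covariances of the counts over many repetitions (Vardi, 1996; Cao et al., 2000), and Liu & Chen (2026) give sharp rates for such repeated releases on fixed alphabets. Here the network may be dense and of full rank, and two repetitions suffice. To our knowledge, no earlier result gives consistent recovery under these conditions.

**Demixing and subspace methods.** Structured matrices can be separated from a random mixture (McCoy & Tropp, 2012; Strohmer & Wei, 2017), and compressible video frames from a single masked exposure (Jalali & Yuan, 2019). Those results assume a known mixing operator and structure on every component. We have neither.

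Our estimator combines three classical devices: shift invariance as in ESPRIT (Roy & Kailath, 1989), the parallel sum as a way to intersect subspaces (Anderson & Duffin, 1969), and Wedderburn rank reduction (Chu et al., 1995). The use of random perturbations to obtain robust linear independence is in the spirit of smoothed analysis (Bhaskara et al., 2014).

## 3. Recurrent Poisson Model: A Framework for Time-Varying Interactions

We write $\mathcal D(x)$ for the diagonal matrix with diagonal $x$, and $\|\cdot\|$ for the Euclidean or operator norm. Quotients of vectors are entrywise.

**Dynamic network inference problem.** There are unobserved nonnegative $m\times n$ matrices $X^{(1)},\dots,X^{(T)}$. The data are

$$\bar X=\sum_{t=1}^T X^{(t)},\qquad p^{(t)}=X^{(t)}\mathbf 1,\qquad q^{(t)}=(X^{(t)})^\top\mathbf 1 .$$

**The network model.** Given the intensities $\Lambda^{(t)}$, all entries are independent, with

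$$X^{(t)}_{ij}\sim\mathrm{Poisson}(\Lambda^{(t)}_{ij}),\qquad \Lambda^{(t)}=\mathcal D(a^{(t)})\,W^{(t)}\,\mathcal D(b^{(t)}). \tag{1}$$

The *patterns* $W^{(t)}$ are unknown nonnegative matrices. The *activities* $a^{(t)},b^{(t)}$ are unobserved random vectors. The biproportional Poisson model of Chang et al. (2024) has the same form, with one known pattern and deterministic activities. We call the data *noiseless* if each $X^{(t)}$ is replaced by $\Lambda^{(t)}$.

Fix a target step $t$ and a known partner $t'\neq t$, such as the same step one period later. We drop the superscript for step $t$ and use primes for step $t'$. The *background* is $U=\sum_{s\neq t,t'}\Lambda^{(s)}$. We treat $U,W,W'$ as fixed, and make two assumptions conditionally on them.

**Recurrence.** For some $\delta\in[0,1]$, we have $|W'_{ij}-W_{ij}|\le\delta W_{ij}$ for all $i,j$. There are also numbers $\mu,\nu$ with $\mathbb E a_i'=\mu\,\mathbb E a_i$ for all $i$ and $\mathbb E b_j'=\nu\,\mathbb E b_j$ for all $j$.

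**Fluctuation.** The pairs $(a_i,a_i')$ are independent across $i$, and the pairs $(b_j,b_j')$ are independent across $j$. For some $B\ge1$ and $\gamma\in(0,1]$, every such pair $(x,y)$ lies in $[1/B,B]^2$ and satisfies

$$\mathbb E\big[\phi(x,y)\phi(x,y)^\top\big]\succeq\gamma^2 I,\qquad \phi(x,y)=(x,\;y,\;x^2,\;xy,\;y^2)^\top. \tag{2}$$

Recurrence says that the systematic part of the network repeats, up to drift $\delta$ and a change in overall volume. It covers periodic networks and slowly varying ones.

Condition (2) holds for some $\gamma>0$ if the pair has a density. It also holds if $x$ and $y$ are independent with at least three support points each, since a nonzero quadratic cannot vanish on a $3\times3$ grid. The laws may be unknown and may differ between nodes. Row activities may depend on column activities.

Let $L=\log(m+n)$. Let $d\ge L$ bound the row and column sums of $W$, let $\bar d\ge d$ bound those of $U+W$, and let $\bar w$ bound the entries of $U+W$. Set

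$$\tau_0=\sqrt{L\,\bar d\,(1+\bar w)}+\delta d. \tag{3}$$

**Theorem 3.1.** *Assume Recurrence and Fluctuation. Let $\hat\Lambda$ be the output of* `UNMIX`*, given in (6), on input $\bar X,p,q,p',q'$ with regularization level $\tau$. With probability at least $1-(m+n)^{-10}$, for all $\tau\ge\tau_0$,*

$$\|\hat\Lambda-\Lambda\|+\|\hat\Lambda-X\|\le C\gamma^{-2}\tau,$$

*where $C$ depends only on $B$. The same holds for noiseless data.*

The proof is in Appendix A. The pattern and the background enter the bound only through their largest entries and largest row and column sums. Applying the theorem at every step recovers the whole dynamic network.

**Corollary 3.2.** *Let $m=n\ge T$. Suppose every pattern has row and column sums at most $d$ and entries at most $d/k$, where $d\ge L$. Suppose every step has a partner with drift at most $\delta$. Let all activities be i.i.d. from a law on $[1/B,B]$ with at least three support points. Take $\tau=\tau_0$ with $\bar d=B^2Td$ and $\bar w=B^2Td/k$. Then, with probability at least $1-n^{-9}$,*

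$$\max_t\frac{\|\hat\Lambda^{(t)}-X^{(t)}\|}{d}\le C\left(\sqrt{\frac{T\log n}{d}}+T\sqrt{\frac{\log n}{k}}+\delta\right),$$

*where $C$ depends only on the activity law.*

This follows by conditioning on the other steps' activities and taking a union bound over $t$. The normalization is natural because a nonnegative matrix whose row and column sums are all of order $d$ has norm of order $d$. For fixed $T$ and $\delta=0$, the error vanishes once $d$ and $k$ grow faster than $\log n$, so sparse networks are included.

**Implications.** Write $\varepsilon$ for the bound in Theorem 3.1.

- *Flows and spectra.* For all sets $S$ of origins and $S'$ of destinations at once, the flow from $S$ to $S'$ at step $t$ is recovered within $\varepsilon\sqrt{|S||S'|}$. Every singular value is recovered within $\varepsilon$.
- *Entries.* If $W$ has rank $r$, as in a degree-corrected block model, the best rank-$r$ approximation of $\hat\Lambda$ differs from $\Lambda$ by a matrix of rank at most $2r$ and norm at most $2\varepsilon$. Its Frobenius error is therefore at most $\sqrt{8r}\,\varepsilon$. The communities may be unrelated from one pattern to the next.
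- *Exact marginals.* One can replace $\hat\Lambda$ by a nearest nonnegative matrix, in operator norm, with marginals $p,q$. This is a convex program for which $X$ is feasible, so the result is within $2\varepsilon$ of $X$.

## 4. Statistical Limits of Recovery

We now ask whether the rate can be improved, whether IPF already attains it, and whether the assumptions are needed. The proofs are in Appendix B.

### 4.1. A Minimax Lower Bound

Let $m=n$, $T\ge3$ and $\kappa\ge1$. Consider the class of networks in which

- $W^{(1)}=W^{(2)}$ has entries in $[0,d/n]$;
- $W^{(3)}=\dots=W^{(T)}$ has entries in $[0,\kappa d/(nT)]$.

Thus $\kappa$ measures the volume of the background relative to the target. In (3) we can take $\tau_0$ of order $d\,v\sqrt{\log n}$, where

$$v=\sqrt{\frac{\kappa}{d}}+\frac{\kappa}{\sqrt n}.$$

**Theorem 4.1.** *There are constants $C_1,c>0$, depending only on $B$, with the following property. Let the activities have any law with values in $[1/B,B]$, and suppose that $r=\lceil C_1T\log(e+\kappa d)\rceil\le n$. For every estimator, even one that is told the activities, there are patterns in the class for which*

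$$\Pr\Big(\|\hat\Lambda-\Lambda^{(1)}\|\ge c\,d\,\min\{v,\;r^{-1/2}\}\Big)\ge\frac12 .$$

**Tightness.** For bounded $T$, this matches Theorem 3.1 up to logarithmic factors throughout the nontrivial range $v\le1$. Now take $\kappa=T\ge4$ and place the construction in a $k\times k$ submatrix. This shows that Corollary 3.2 with $\delta=0$ is optimal up to $\sqrt{\log n}$, including its dependence on $T$, whenever $d\gtrsim T^2\log(e+Td)$ and $k\gtrsim T^3\log(e+Td)$.

**The two terms.** The first term of $v$ is Poisson noise. The second persists at infinite volume, because an irregular background can hide a weak pattern. The same proof shows that general patterns cannot be estimated with vanishing relative Frobenius error (Remark B.1). This is why we use the operator norm.

### 4.2. Failure of IPF and Necessity of the Assumptions

Chang et al. (2024) describe two fits. *Decoupled IPF* rescales $\bar X$ to the marginals of each step. The *joint fit* is the maximum likelihood fit of their joint model. It is the table of maximum entropy that matches $\bar X$ and all the marginals (Csiszár, 1975).

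Let $n$ be even, let $f\in\{\pm1\}^n$ sum to zero, and take

$$T=4,\qquad W^{(t)}=n\big(\mathbf 1\mathbf 1^\top+(-1)^tff^\top\big). \tag{4}$$

Trips alternate between crossing and staying within two communities.

**Proposition 4.2.** *In (4), let the activities be i.i.d. uniform on $[1-\sigma,1+\sigma]$ for a sufficiently small fixed $\sigma>0$. With probability tending to one as $n\to\infty$, both fits satisfy*

$$\|M^{(t)}-X^{(t)}\|\ge(1-C\sigma)\|X^{(t)}\|\quad\text{for every }t,$$

*where $M^{(t)}$ is the fitted network and $C$ is an absolute constant.*

On this example the fits are barely better than the zero matrix in operator norm, while `UNMIX` has relative error $O_\sigma(\sqrt{\log n/n})$. At $\sigma=0$, the noiseless data do not depend on $f$, so Fluctuation cannot be dropped. Neither can Recurrence.

**Proposition 4.3.** *Let $T=2$, let $m=n=k^4$ with $k$ even, and let the activities be i.i.d. uniform on $\{1,2,3\}$. For every estimator based on noiseless data, there are patterns with entries at most $10$ and row and column sums at most $10k$ for which*

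$$\Pr\big(\|\hat\Lambda-\Lambda^{(1)}\|\ge k/200\big)\ge\tfrac12-o(1)\qquad(k\to\infty).$$

If the two patterns were equal, Theorem 3.1 would give error $O(\sqrt{k\log k})$.

## 5. Recovering a Recurring Pattern

**Overview of `UNMIX`.** To motivate the estimator, suppose that there is no noise, that $W'=W$, and that all matrices have low rank. Random activities then make the column spaces of $U$, $\Lambda$ and $\Lambda'$ linearly independent, and likewise the row spaces. Hence the column space $\mathcal V$ of $\bar X$ is the direct sum of the three column spaces.

The matrix $\mathcal D(a'/a)$ maps the column space of $\Lambda$ onto that of $\Lambda'$, and it moves every other vector of $\mathcal V$ out of $\mathcal V$. So the column space of $\Lambda$ is

$$\{x\in\mathcal V:\ \mathcal D(a'/a)\,x\in\mathcal V\}.$$

We can estimate this space because $p'/p$ is nearly proportional to $a'/a$: the unknown row sums of the pattern cancel. The row space is found in the same way. Once both spaces are known, Wedderburn's formula extracts $\Lambda$ from $\bar X$.

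In general the matrices have full rank and no spectral gap, so these spaces carry no information. We replace them by ellipsoids.

**Step 1: find the ellipsoids.** Put $\hat d=\max\{1,\|p\|_\infty,\|q\|_\infty\}$ and $\ell=\tau^2/\hat d$, and define

$$K=\bar X\bar X^\top+\tau^2I,\qquad \hat Z=\mathcal D\Big(\frac{p'}{p+\ell\mathbf 1}\Big),\qquad D=\hat d\,\mathcal D(p+\ell\mathbf 1),$$

$$E=\big(K^{-1}+\hat ZK^{-1}\hat Z+D^{-1}\big)^{-1/2}. \tag{5}$$

The first two terms form the intersection described above. The third discounts nodes with few trips, whose ratios are unreliable, and is the reason no minimum degree is needed. Define the $n\times n$ matrix $F$ by the same formulas with $(\bar X^\top,q,q')$ in place of $(\bar X,p,p')$.

**Step 2: extract the network.** Write $Y^\dagger=Y^\top(YY^\top+\tau^2I)^{-1}$ for the ridge inverse of a matrix $Y$. Return

$$\hat\Lambda=E\,\big(F\,\bar X^\dagger E\big)^\dagger F. \tag{6}$$

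The computation takes a constant number of matrix products, inverses and square roots. It does not use $B,\gamma,\mu,\nu$ or the activity laws.

## 6. Conclusion

A single aggregated matrix and a sequence of marginals can determine time-varying interactions. With fluctuating activities, two occurrences of a pattern suffice, and formula (6) attains the minimax rate up to logarithms.

The guarantee is informative when nodes have many trips and many neighbors relative to the number of steps. It does not cover, for example, a month of hourly bikeshare data with a few trips per station per hour, and we have not evaluated the estimator empirically. Three questions remain open: the best rate when a pattern recurs many times, the best dependence on $\gamma$, and whether recovery survives large node-specific changes in mean activity between occurrences.

## Impact Statement

Releasing data in this form is sometimes viewed as a privacy protection. Our results show that such a release can reveal which groups of nodes interacted at a given time. They concern flows between groups and do not identify individual trips.

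## References

Almutairi, F. M., Kanatsoulis, C. I., and Sidiropoulos, N. D. PREMA: Principled tensor data recovery from multiple aggregated views. arXiv:1910.12001, 2019.

Anderson, W. N. and Duffin, R. J. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26, 1969.

Bagrow, J. P. and Lehmann, S. Recovering lost and absent information in temporal networks. arXiv:2107.10835, 2021.

Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. Smoothed analysis of tensor decompositions. *STOC*, 2014.

Cao, J., Davis, D., Vander Wiel, S., and Yu, B. Time-varying network tomography: Router link data. *JASA*, 95, 2000.

Chang, S., Pierson, E., Koh, P. W., Gerardin, J., Redbird, B., Grusky, D., and Leskovec, J. Mobility network models of COVID-19 explain inequities and inform reopening. *Nature*, 589, 2021.

Chang, S., Koehler, F., Qu, Z., Leskovec, J., and Ugander, J. Inferring dynamic networks from marginals with iterative proportional fitting. *ICML*, 2024. arXiv:2402.18697.

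Chou, L. and Carvalho, L. Linearly constrained generalized linear models with applications in origin-destination estimation. arXiv:2609.09021, 2026.

Chu, M. T., Funderlic, R. E., and Golub, G. H. A rank-one reduction formula and its applications to matrix factorizations. *SIAM Review*, 37, 1995.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3, 1975.

Deming, W. E. and Stephan, F. F. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*, 11, 1940.

Douglas, R. G. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS*, 17, 1966.

Duchi, J. C. and Wainwright, M. J. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

Jalali, S. and Yuan, X. Snapshot compressed sensing: Performance bounds and algorithms. *IEEE Trans. Inf. Theory*, 65, 2019.

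Liu, W. and Chen, F. Causal discovery from batched marginal tables. arXiv:2612.47709, 2026.

McCoy, M. B. and Tropp, J. A. Sharp recovery bounds for convex demixing, with applications. arXiv:1205.1580, 2012.

Roy, R. and Kailath, T. ESPRIT: Estimation of signal parameters via rotational invariance techniques. *IEEE Trans. ASSP*, 37, 1989.

Strohmer, T. and Wei, K. Painless breakups: Efficient demixing of low rank matrices. arXiv:1703.09848, 2017.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Vardi, Y. Network tomography: Estimating source-destination traffic intensities from link data. *JASA*, 91, 1996.

# Appendix

## A. Analysis of `UNMIX`

Appendix A.1 records two tools. Appendix A.2 contains all the probabilistic estimates, and Appendix A.3 deduces Theorem 3.1 from them. Throughout, $c$ and $C$ are positive constants depending only on $B$, and $O(x)$ denotes a matrix of norm at most $Cx$.

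### A.1. Preliminaries

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $S_i$ be independent, mean-zero $n_1\times n_2$ matrices with $\|S_i\|\le R$. If $\|\sum_i\mathbb E S_iS_i^\top\|$ and $\|\sum_i\mathbb E S_i^\top S_i\|$ are at most $s^2$, then

$$\Pr\Big(\Big\|\sum_iS_i\Big\|\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2/2}{s^2+Rx/3}\Big). \tag{7}$$

The next lemma is a regularized form of the factorization lemma of Douglas (1966). Note that $(Y^\top)^\dagger=(Y^\dagger)^\top$.

**Lemma A.1.** *Let $K_Y=YY^\top+\tau^2I$.*

1. *If $A=YG+N$, then $\|K_Y^{-1/2}A\|\le\|G\|+\|N\|/\tau$.*
2. *If $\|K_Y^{-1/2}A\|\le\beta$, then $\|Y^\dagger A\|\le\beta$ and $\|A-YY^\dagger A\|\le\beta\tau$.*

*Proof.* We have $\|K_Y^{-1/2}Y\|\le1$ and $\|K_Y^{-1/2}\|\le1/\tau$, which gives the first claim. The second follows from the same bounds and the identities $Y^\dagger=Y^\top K_Y^{-1}$ and $I-YY^\dagger=\tau^2K_Y^{-1}$. ∎

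### A.2. Concentration and separation

Define

$$V=\mathcal D(a')W\mathcal D(b'),\qquad Z=\nu\,\mathcal D(a'/a),\qquad J=\nu\,\mathcal D(b/b').$$

Thus $V$ is $\Lambda'$ with the drift removed. Since $\nu\in[B^{-2},B^2]$, the matrices $Z,Z^{-1},J$ have norm at most $B^4$. They satisfy the exact identity

$$Z\Lambda=VJ. \tag{8}$$

**Lemma A.2.** *With probability at least $1-(m+n)^{-10}$, the following statements hold for all $\tau\ge\tau_0$, as do their counterparts with rows and columns exchanged.*

*(a) $X=\Lambda+O(\tau)$ and $\bar X=U+\Lambda+V+O(\tau)$.*

*(b) $D^{-1/2}\Lambda=O(1)$ and $(\hat Z-Z)D^{1/2}=O(\tau)$.*

*(c) Let $(A_1,\dots,A_5)=(U,\,ZU,\,\Lambda,\,V,\,ZV)$. For all $x_1,\dots,x_5\in\mathbb R^n$,*

$$\gamma\max_k\|A_kx_k\|\le C\Big\|\sum_kA_kx_k\Big\|+C\tau\max_k\|x_k\|. \tag{9}$$

Applying (9) to $x_k=G_kx$ and maximizing over unit vectors $x$ shows that it also holds with matrices $G_k$ in place of the vectors.

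*Proof.* We use at most $C(m+n)$ events, none depending on $\tau$. By enlarging the constants, each can be given failure probability below any fixed negative power of $m+n$. The assumptions are symmetric in rows and columns, so it suffices to prove the statements as written.

*(a)* Consider a matrix of independent Poisson variables whose means have row and column sums at most $s^2$. Approximate an entry of mean $\lambda$ by a sum of $N$ Bernoulli$(\lambda/N)$ variables, apply (7) with $R=1$, and let $N\to\infty$. The centered matrix then has norm at most $C(s\sqrt L+L)$ with the required probability.

Apply this to $X$ and to $\bar X$, conditionally on the activities, with $s^2=C\bar d$. Since $\bar d\ge L$, both errors are at most $C\tau_0$. Finally, the norm of a matrix is at most its largest absolute row or column sum, so $\|\Lambda'-V\|\le B^2\delta d$.

*(b)* By Cauchy–Schwarz, $(Xy)_i^2\le p_i\sum_jX_{ij}y_j^2$. Hence

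$$\|D^{-1/2}Xy\|^2\le\frac1{\hat d}\sum_jq_jy_j^2\le\|y\|^2 .$$

Since $D\succeq\tau^2I$, part (a) gives $D^{-1/2}\Lambda=O(1)$.

For the second claim, let $r_i=\sum_jW_{ij}\le d$. Bernstein's inequality for Poisson variables gives

$$|p_i-a_i(Wb)_i|+|p_i'-a_i'(W'b')_i|\le C\big(\sqrt{Lr_i}+L\big)\quad\text{for all }i. \tag{10}$$

Together with its counterpart for columns, this implies $r_i\le C(p_i+L)$ and $\hat d\le Cd$. Therefore

$$\ell=\tau^2/\hat d\ \ge\ c\big(L(1+\bar w)+\delta^2d\big),\qquad r_i\le C(p_i+\ell). \tag{11}$$

The variables $b_j'-\nu b_j$ are independent, bounded and centered, and $\sum_jW_{ij}^2\le\bar wr_i$. Hoeffding's inequality gives

$$|(Wb')_i-\nu(Wb)_i|\le C\sqrt{L\bar wr_i}.$$

Also, $|((W'-W)b')_i|\le B\delta r_i\le B\sqrt{\delta^2d\,r_i}$. Since $Z_{ii}a_i=\nu a_i'$, these two bounds combine with (10) and (11) to give

$$|p_i'-Z_{ii}p_i|\le C\sqrt{\ell(p_i+\ell)}.$$

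Consequently,

$$|\hat Z_{ii}-Z_{ii}|\sqrt{D_{ii}}=\frac{|p_i'-Z_{ii}p_i-Z_{ii}\ell|}{p_i+\ell}\sqrt{\hat d\,(p_i+\ell)}\le C\sqrt{\hat d\ell}=C\tau .$$

*(c)* Let $(Y_1,\dots,Y_5)=(U,U,W,W,W)$, and let $\Phi_k$ be the diagonal matrix with entries $\phi_k(a_i,a_i')$. Form the $m\times5n$ matrix

$$\mathbf A=[\,\Phi_1Y_1\ \cdots\ \Phi_5Y_5\,].$$

Its rows $y_i^\top$ are independent, and $\|y_i\|^2\le R_0:=5B^4\bar d(1+\bar w)$. Let $\Sigma=\mathbb E\,\mathbf A^\top\mathbf A$. For $z=(z_1,\dots,z_5)\in\mathbb R^{5n}$, condition (2), applied row by row, gives

$$z^\top\Sigma z=\sum_i\mathbb E\Big(\sum_k\phi_k(a_i,a_i')\,(Y_kz_k)_i\Big)^2\ge\gamma^2\sum_k\|Y_kz_k\|^2 .$$

Put $\lambda=CR_0L$ and $u_i=(\Sigma+\lambda I)^{-1/2}y_i$. Then $\|u_i\|^2\le R_0/\lambda$ and $\sum_i\mathbb E u_iu_i^\top\preceq I$. So (7) applies to $u_iu_i^\top-\mathbb E u_iu_i^\top$ with $R=s^2=R_0/\lambda$ and $x=1/2$. Except with probability $10n\exp(-3\lambda/(28R_0))$, it yields

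$$\mathbf A^\top\mathbf A\succeq\Sigma-\tfrac12(\Sigma+\lambda I).$$

On this event, for all $z$ simultaneously,

$$\gamma^2\sum_k\|Y_kz_k\|^2\le2\Big\|\sum_k\Phi_kY_kz_k\Big\|^2+C\tau_0^2\sum_k\|z_k\|^2. \tag{12}$$

Now observe that $\mathcal D(a)A_k=\Phi_kY_kJ_k$, where

$$(J_1,\dots,J_5)=\big(I,\ \nu I,\ \mathcal D(b),\ \mathcal D(b'),\ \nu\mathcal D(b')\big).$$

The matrices $\mathcal D(a)^{\pm1}$, $\Phi_k$ and $J_k$ all have norm at most $C$. Since (12) holds for every $z$, we may substitute $z_k=J_kx_k$, which gives (9). ∎

### A.3. Proof of Theorem 3.1

Work on the event of Lemma A.2, and put $g=1/\gamma\ge1$. By (5), every vector $x$ satisfies

$$\|E^{-1}x\|^2=\|K^{-1/2}x\|^2+\|K^{-1/2}\hat Zx\|^2+\|D^{-1/2}x\|^2. \tag{13}$$

**Step 1: the ellipsoid is large enough.** Apply the transposed form of (9) with $x_1=x_3=x_4=y$ and $x_2=x_5=0$. With Lemma A.2(a), this gives

$$\max\{\|\Lambda^\top y\|,\|V^\top y\|\}\le Cg\big(\|\bar X^\top y\|+\tau\|y\|\big)\le Cg\,\|K^{1/2}y\|$$

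for all $y\in\mathbb R^m$. Thus $K^{-1/2}\Lambda=O(g)$ and $K^{-1/2}V=O(g)$. By (8) and Lemma A.2(b),

$$\hat Z\Lambda=VJ+(\hat Z-Z)D^{1/2}\cdot D^{-1/2}\Lambda=VJ+O(\tau).$$

Since $\|K^{-1/2}\|\le1/\tau$, it follows that $K^{-1/2}\hat Z\Lambda=O(g)$. We also have $D^{-1/2}\Lambda=O(1)$. So (13) gives

$$E^{-1}\Lambda=O(g). \tag{14}$$

**Step 2: the ellipsoid excludes the other steps.** By (13), each of $K^{-1/2}E$, $K^{-1/2}\hat ZE$ and $D^{-1/2}E$ has norm at most $1$. Define

$$H=\bar X^\dagger E,\qquad H'=\bar X^\dagger\hat ZE .$$

Lemma A.1 gives $\|H\|,\|H'\|\le1$. With Lemma A.2(a), it also gives

$$E=(U+\Lambda+V)H+O(\tau),\qquad \hat ZE=(U+\Lambda+V)H'+O(\tau). \tag{15}$$

Moreover, $(\hat Z-Z)E=(\hat Z-Z)D^{1/2}\cdot D^{-1/2}E=O(\tau)$. Multiply the first equation in (15) by $Z$, subtract the second, and use (8):

$$-UH'+ZUH-\Lambda H'+V(JH-H')+ZVH=O(\tau).$$

The left side has the form $\sum_kA_kG_k$ with $\|G_k\|\le C$. By (9), each of its five terms is $O(g\tau)$. Since $Z^{-1}$ is bounded, $UH$ and $VH$ are $O(g\tau)$. The first equation in (15) now becomes

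$$\Lambda H=E+O(g\tau). \tag{16}$$

Let $G=F\bar X^\dagger$. Exchanging rows and columns in (14) and (16) gives

$$\Lambda F^{-1}=O(g),\qquad G\Lambda=F+O(g\tau). \tag{17}$$

**Step 3: extraction.** Let $M=F\bar X^\dagger E$, so that $M=FH=GE$. By (16),

$$E=(\Lambda F^{-1})M+O(g\tau).$$

Transpose this relation and apply both parts of Lemma A.1 with $Y=M^\top$, using the first bound in (17). For $P=EM^\dagger$, we obtain

$$P=O(g),\qquad PM=E+O(g\tau).$$

The estimator is $\hat\Lambda=PF$. Using (17), then $G=ME^{-1}$, and then (14),

$$\begin{aligned}
\hat\Lambda&=PG\Lambda+O(g^2\tau)\\
&=(PM)(E^{-1}\Lambda)+O(g^2\tau)\\
&=\Lambda+O(g^2\tau).
\end{aligned}$$

Finally, $X=\Lambda+O(\tau)$ by Lemma A.2(a). For noiseless data the Poisson errors in Lemma A.2 are zero, and the argument is unchanged. ∎

## B. Proofs of the Lower Bounds

### B.1. Proof of Theorem 4.1

We put a prior on the patterns that is independent of the activities, and show that every estimator fails with probability at least $1/2$ under it. Some fixed choice of patterns then has the same property. Condition on the activities throughout, and let $\rho=d/n$.

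**The prior.** Choose $r$ disjoint sets of columns $S_1,\dots,S_r$, each of size $h=\lfloor n/r\rfloor\ge n/(2r)$. Let $f$ be uniform on $\{\pm1\}^{n\times r}$. Set $\epsilon=c_1\min\{1,v\sqrt r\}$, where $c_1\le1$ will be chosen small. The recurring pattern is

$$W_{ij}=\tfrac\rho2(1+\epsilon f_{il})\quad\text{for }j\in S_l,$$

with $W_{ij}=\rho/2$ in the remaining columns.

The pattern at steps $3,\dots,T$ has entries $\kappa\rho\,\xi_{ij}/T$. If $\kappa/\rho\ge\kappa^2$, take $\xi_{ij}=1$. Otherwise, take the $\xi_{ij}$ i.i.d. with density $2\sin^2(\pi x)$ on $[0,1]$, independent of $f$. In both cases $U_{ij}=u_{ij}\xi_{ij}$ for known numbers $u_{ij}\ge\kappa\rho/(3B^2)$.

**Information in the aggregated matrix.** Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products and does not increase under randomization. For a uniform bit that selects between $P$ and $Q$, the mutual information with the sample is at most $\mathsf H^2(P,Q)$, because

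$$D_{\mathrm{KL}}\Big(P\,\Big\|\,\frac{P+Q}2\Big)\le\chi^2\Big(P\,\Big\|\,\frac{P+Q}2\Big)=\int\frac{(dP-dQ)^2}{2(dP+dQ)}\le\mathsf H^2(P,Q).$$

For $j\in S_l$, flipping $f_{il}$ changes the intensity of $\bar X_{ij}$ by an amount $\Delta\le2B^2\epsilon\rho$. We bound $\mathsf H^2$ between the two resulting laws of $\bar X_{ij}$.

- If $\xi_{ij}=1$, the laws are Poisson with means $\lambda,\lambda'\ge u_{ij}$. Then $\mathsf H^2\le(\sqrt\lambda-\sqrt{\lambda'})^2\le\Delta^2/(4u_{ij})\le C\epsilon^2\rho/\kappa$.
- Otherwise, the two laws of the intensity are translates of the law of $U_{ij}$. The square root of its density is absolutely continuous on $\mathbb R$, with derivative of $L^2$ norm $\pi/u_{ij}$. Then $\mathsf H^2\le\pi^2\Delta^2/u_{ij}^2\le C\epsilon^2/\kappa^2$.

Since $nv^2\le4\max\{\kappa/\rho,\kappa^2\}$, our choice of prior gives $\mathsf H^2\le C\epsilon^2/(nv^2)$ in either case. The pairs $(f_{il},(\bar X_{ij})_{j\in S_l})$ are independent over $(i,l)$. Summing over at most $n^2$ entries, and taking $c_1$ small,

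$$I(f;\bar X)\le Cn\epsilon^2/v^2\le nr/100 .$$

**Information in the marginals.** The marginals are $2nT$ nonnegative integers, each with mean at most $B^2\kappa d$. A nonnegative integer variable of mean $x$ has entropy at most $\log(e(1+x))$, by comparison with the geometric law. For $C_1$ large, the joint entropy of the marginals is therefore at most $nr/100$. Hence $I(f;\text{data})\le nr/50$.

**Fano's inequality.** We use its distance-based form (Duchi & Wainwright, 2013). Let $\hat f$ be any estimate of $f$, and let $\mathcal G$ be the event that it has at most $nr/4$ wrong signs. If $f$ were independent of the data, Hoeffding's inequality would give $\Pr(\mathcal G)\le e^{-nr/8}$. Data processing for relative entropy therefore yields

$$\Pr(\mathcal G)\le\frac{I(f;\text{data})+\log2}{nr/8}\le\frac12,$$

where we take $C_1$ large enough that $nr\ge17$.

**Reduction.** Let $Q$ be the $n\times r$ matrix with orthonormal columns $\mathbf 1_{S_l}/\sqrt h$. Then

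$$\big(W-\tfrac\rho2\mathbf 1\mathbf 1^\top\big)Q=\tfrac12\epsilon\rho\sqrt h\,f .$$

Given $\hat\Lambda$, put $\hat W=\mathcal D(a^{(1)})^{-1}\hat\Lambda\,\mathcal D(b^{(1)})^{-1}$, and let $\hat f$ be the sign matrix of $(\hat W-\frac\rho2\mathbf 1\mathbf 1^\top)Q$. Outside $\mathcal G$,

$$r\|\hat W-W\|^2\ \ge\ \|(\hat W-W)Q\|_F^2\ \ge\ \frac{nr}4\cdot\frac{\epsilon^2\rho^2h}4\ \ge\ \frac{\epsilon^2d^2}{32}. \tag{18}$$

Since $\|\hat\Lambda-\Lambda^{(1)}\|\ge B^{-2}\|\hat W-W\|$ and $\epsilon/\sqrt r=c_1\min\{r^{-1/2},v\}$, the theorem follows. ∎

**Remark B.1.** The argument remains valid if $r$ is increased to $n$. Then $\epsilon=c_1$, because $v\sqrt n\ge1$, and (18) gives $\|\hat\Lambda-\Lambda^{(1)}\|_F\ge cd$ with probability at least $1/2$. As $\|\Lambda^{(1)}\|_F\le B^2d$, the relative Frobenius error stays bounded away from zero.

### B.2. Proof of Proposition 4.2

Here the implied constants are absolute. By Poisson tail bounds, with probability tending to one,

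$$|X^{(t)}_{ij}-W^{(t)}_{ij}|=O(\sigma n)\quad\text{for all }i,j,t.$$

On this event $\bar X_{ij}=4n(1+O(\sigma))$, all marginals equal $n^2(1+O(\sigma))$, and $\|X^{(t)}-W^{(t)}\|=O(\sigma n^2)$.

The two nonzero singular values of $W^{(t)}$ both equal $n^2$. So its norm is $n^2$, and its distance from every rank-one matrix is at least $n^2$. It suffices to show that each fit lies within $O(\sigma n^2)$ of a rank-one matrix.

*Decoupled IPF.* Since $\bar X$ is positive, IPF converges to $M=\mathcal D(x)\bar X\mathcal D(y)$ for positive vectors $x,y$. Then $|M_{ij}-4nx_iy_j|=O(\sigma)M_{ij}$. The row and column sums of $M$ are $O(n^2)$, so $\|M-4nxy^\top\|=O(\sigma n^2)$.

*The joint fit.* The total count is fixed, so the fit minimizes $\sum_{ijt}\psi(M^{(t)}_{ij}/n)$ over nonnegative tables that match the data, where $\psi(x)=x\log x-x+1$. Let $N^{(t)}$ be the total count at step $t$, and let $\bar p,\bar q,\bar N$ denote averages over the four steps. Direct summation shows that the table

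$$Y^{(t)}_{ij}=\frac{\bar X_{ij}}4+\frac{p^{(t)}_i-\bar p_i}n+\frac{q^{(t)}_j-\bar q_j}n-\frac{N^{(t)}-\bar N}{n^2}$$

matches the data. Its entries are $n(1+O(\sigma))$, so the minimum is $O(\sigma^2n^2)$.

For small $\sigma$, the entries of $M$ lie in $[0,5n]$, and $\psi(x)\ge(x-1)^2/10$ on $[0,5]$. Hence $\|M^{(t)}-n\mathbf 1\mathbf 1^\top\|_F=O(\sigma n^2)$. ∎

### B.3. Proof of Proposition 4.3

We again use a prior on the patterns. For each row, draw independent $w,x,y,z$ uniformly from $\{1,2,3\}$ and an independent uniform sign $s$. Set

$$\alpha^{(1)}=wx,\qquad\alpha^{(2)}=yz,\qquad\xi=swy .$$

For each column, draw $(\beta^{(1)},\beta^{(2)},\eta)$ independently in the same way. The network is block diagonal, with $k^3$ blocks of size $k\times k$. Each block has an independent uniform label $\theta\in\{1,2\}$, and within the block

$$\Lambda^{(t)}_{ij}=\alpha^{(t)}_i\beta^{(t)}_j+\mathbf 1\{\theta=t\}\,\frac{\xi_i\eta_j}{100}.$$

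This is an instance of (1). In a block with $\theta=1$, take the activities of each row and column at the two steps to be $(w,z)$. The patterns then depend only on the variables $x,y,s$. In a block with $\theta=2$, take the activities to be $(x,y)$. The patterns then depend only on $w,z,s$. In both cases the entries of the patterns lie in $[0,10]$. Conditionally on all patterns, the activities are i.i.d. uniform on $\{1,2,3\}$.

The matrix $\Lambda^{(1)}+\Lambda^{(2)}$ does not depend on the labels. Call a block *silent* if $\sum_i\xi_i=\sum_j\eta_j=0$ within it. The marginals do not depend on the label of a silent block either.

By symmetry, $\sum_i\xi_i$ is distributed as the difference of two i.i.d. integers in $[-9k/2,9k/2]$. By Cauchy–Schwarz, it vanishes with probability at least $1/(9k+1)$. So the blocks are independently silent with probability at least $(9k+1)^{-2}$, and some block is silent with probability $1-o(1)$.

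On that event, condition on all row and column variables, and on all labels except that of the first silent block. Two equally likely values of $\Lambda^{(1)}$ remain, and they produce identical data. Their distance is $\|\xi\|\|\eta\|/100\ge k/100$, where $\xi,\eta$ are restricted to the block. Every estimate is at least $k/200$ from one of the two. Averaging over the prior gives a fixed pair of patterns with the stated property. ∎
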